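\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\def\vep{\varepsilon}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\cN{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{\bf\large A Short Proof of Asymptotic Normality for SIMEX\\
in Parametric Modal Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elementary proof is given for the central limit theorem of Shi, Zhang, Yu and Song on simulation extrapolation in parametric modal regression. It rests on one covariance integral and one calculus inequality, differentiates the sample criterion only once, and covers all dimensions and the whole bandwidth range $h\to0$, $nh^5\to\infty$. The original statement needs an integrability condition and corrections to its bias and covariance. These are supplied, with examples showing why they are needed.
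\end{abstract}

\section{Introduction}

Estimating a mode by maximizing a kernel density estimate goes back to \citet{parzen}, and the limit theory was refined by \citet{eddy} and \citet{romano}. Following \citet{lee}, the method was developed for linear regression by \citet{kemp} and \citet{yao}. The delicate step in this theory is to approximate the criterion by a quadratic uniformly in the parameter, because every derivative of the kernel costs a factor $1/h$, where $h$ is the bandwidth. One approach is to prove convergence of the sample Hessian at a random point. It is taken by \citet{kemp} and \citet{yamasaki}, who assume $nh^5/\log n\to\infty$ and more than five moments of the covariates.

For covariates measured with error, \citet{zhou} studied nonparametric modal regression and \citet{li} the linear case. \citet{shi}, abbreviated SZYS below, applied the simulation extrapolation (SIMEX) method of \citet{cook} to nonlinear parametric models. Their main result, Theorem 3, is the joint asymptotic normality of the estimators computed at the different noise levels, under $h\to0$ and $nh^5\to\infty$. Their Theorem 4 transfers it to the extrapolated estimator. The proof, written for a scalar covariate, expands the sample criterion to third order, estimates the mean and variance of each derivative, checks Lyapunov's condition, and treats the cross covariances through a fourfold integral.

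In this paper we replace these calculations by a single one, the covariance of two scores. Applied to two simulated samples, it gives the limiting covariance matrix. Applied to one sample at two parameter values a distance $o(h)$ apart, it shows that the centered score is asymptotically constant on that scale. This is the relevant scale, since $nh^5\to\infty$ says exactly that $(nh^3)^{-1/2}=o(h)$. A calculus inequality turns this pointwise fact into an expansion that is uniform over the parameter set, and completing a square finishes the proof. No sample Hessian, third derivative of the criterion, or empirical process theory is needed.

The general devices are not new. The inequality is a weighted form of Morrey's inequality \citep[Section 5.6.2]{evans}, and we prove it in full. Controlling a statistical random field through pointwise moments is the method of \citet{ibragimov}, and \citet{yoshida} uses Sobolev inequalities for this purpose. Completing the square follows \citet{pollard} and \citet[Theorem 5.23]{vaart}. The extrapolation step is the delta method, as in \citet{carroll96}. The special role of the noise level $\lambda=0$ in the variance of kernel-based SIMEX estimators was observed by \citet{carroll99}; see also \citet[Theorem 2]{yang}.

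The theorem printed in the 2019 version of SZYS, to which all our comments refer, is not correct as it stands. What we prove differs from it in three respects.
\begin{itemize}
\item The bias coefficient is $-J^{-1}C$, where $J$ is the population Hessian, in place of their $D^{-1}C$.
\item Their block diagonal covariance holds under a nondegeneracy condition, with the factor $1/B$ removed at $\lambda=0$. We give the covariance with or without that condition.
\item SZYS differentiate and take limits under expectations without stating a domination condition. We state one, (A5) below. Their conditions alone do not even make the asserted covariance finite.
\end{itemize}

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 contains the examples behind the three changes. The proofs of Theorems 1--3 are in the Appendix.

Dots denote derivatives with respect to a parameter, and primes denote derivatives of a density in its argument. We write $A^{\otimes2}=AA^T$, $\|\cdot\|$ for the Euclidean norm, $\phi$ for the standard normal density, and $\nu=\int\phi'(u)^2du=1/(4\sqrt\pi)$.

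\section{The Model and the SIMEX Procedure}

The data are $n$ independent copies of $(Y,W)$, where
\[
 Y=m(X,\theta_0)+\vep,\qquad W=X+U,\qquad X\in\R^p,\quad\theta_0\in\R^q .
\]
The error $U\sim N_p(0,\Sigma_u)$ is independent of $(X,\vep)$, with $\Sigma_u$ known and positive definite. Given $X=x$, the error $\vep$ has density $g(\cdot|x)$. Fix an integer $B\ge1$ and a grid $\Lambda$ of noise levels $0\le\lambda_1<\cdots<\lambda_M$. A simulated sample is labelled by $a=(j,b)$, with $1\le j\le M$ and $1\le b\le B$.

\medskip\noindent{\bf Simulation:} Put $W_{ia}=W_i+\sqrt{\lambda_j}\,V_{ia}$, where the $V_{ia}\sim N_p(0,\Sigma_u)$ are independent of the data and independent over $i$ and $b$. They may either be drawn independently for each $j$ or be reused for all $j$.

\medskip\noindent{\bf Estimation:} Let $\hat\theta_a$ be any measurable maximizer, over a set $\Theta_j$ specified below, of
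\[
 Q_{na}(\theta)=\frac1{nh}\sum_{i=1}^n\phi\left(\frac{Y_i-m(W_{ia},\theta)}h\right),
\]
and set $\hat\theta(\lambda_j)=B^{-1}\sum_{b=1}^B\hat\theta_{(j,b)}$.

\medskip\noindent{\bf Extrapolation:} Fit a curve $G(\lambda,\Gamma)$ to the points $(\lambda_j,\hat\theta(\lambda_j))$ by least squares, and report $\hat\theta_{\rm SIMEX}=G(-1,\hat\Gamma)$.

\medskip
We drop the index $i$ for a generic observation. Conditionally on $X$ and all the $W_a$, the response $Y$ has the density
\[
 f(y)=g(y-m(X,\theta_0)\,|\,X).
\]
This random function is the same for every $a$, which lets us treat all simulated samples together.

\section{Asymptotic Results}

For $a=(j,b)$ and a standard normal variable $Z$ independent of everything else, define
\begin{equation}\label{pop}
 \bar Q_h(\theta,\lambda_j)=Ef\big(m(W_a,\theta)+hZ\big),\qquad h\ge0 .
\end{equation}
For $h>0$, integrating out $Y$ shows that this is $EQ_{na}(\theta)$. Let $\theta(\lambda_j,h)$ be any maximizer of \eqref{pop} over $\Theta_j$, and write $\theta(\lambda_j)=\theta(\lambda_j,0)$. The following conditions are imposed for every $j$.

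\begin{itemize}
\item[] {\bf A1.} $m(x,\theta)$ is twice continuously differentiable in $\theta$.
\item[] {\bf A2.} For $k=0,1,2,3$, the derivative $g^{(k)}(t|x)$ is continuous in $t$ and bounded in absolute value by a constant $\kappa$.
\item[] {\bf A3.} $\Theta_j$ is compact and convex. The maximizer $\theta(\lambda_j)$ is unique and interior to $\Theta_j$, and the Hessian $J(\lambda_j)$ of $\bar Q_0(\cdot,\lambda_j)$ there is negative definite.
\item[] {\bf A4.} $h\to0$ and $nh^5\to\infty$.
\item[] {\bf A5.} $E\sup_{\theta\in\Theta_j}\big(\|\dot m(W_a,\theta)\|^2+\|\ddot m(W_a,\theta)\|\big)<\infty$.
\end{itemize}

If $\Theta_j$ is a small ball around the population maximizer, then (A1)--(A4) follow from conditions (C1), (C3) and (C5) of SZYS. Here the bounds in (C3) are read as uniform in $x$, which is how they are used there. With this choice our results concern a local maximizer, as their proof does. If the whole parameter space satisfies (A3) and (A5), the results also apply to the global maximizer. Condition (A5) dominates the integrands of the Hessian and of the score variance. For a linear model it is just $E\|X\|^2<\infty$.

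Write $\theta_a=\theta(\lambda_j)$, $m_a=m(W_a,\theta_a)$ and $\dot m_a=\dot m(W_a,\theta_a)$. The first theorem gives the smoothing bias.

\begin{thm}\label{t1}
Under {\rm(A1)--(A5)}, with $C(\lambda_j)=\frac12E[f'''(m_a)\dot m_a]$,
\[
 \theta(\lambda_j,h)=\theta(\lambda_j)-J^{-1}(\lambda_j)C(\lambda_j)h^2+o(h^2).
\]
\end{thm}

The stochastic error is described by a truncated and centered score. Let
\[
 L_{ia}=\sup_{\theta\in\Theta_j}\|\dot m(W_{ia},\theta)\|,\qquad I_{ia}=\one\{L_{ia}\le h\sqrt n\},
\]
and define $S_{na}(\theta)=\sum_{i=1}^n\{\xi_{ia}(\theta)-E\xi_{ia}(\theta)\}$, where
\[
 \xi_{ia}(\theta)=-\frac{I_{ia}}{\sqrt{nh}}\,
 \phi'\left(\frac{Y_i-m(W_{ia},\theta)}h\right)\dot m(W_{ia},\theta).
\]

\begin{thm}\label{t2}
Under {\rm(A1)--(A5)}, $S_{na}(\theta_a)=O_p(1)$ and
\[
 \sqrt{nh^3}\,\big(\hat\theta_a-\theta(\lambda_j,h)\big)=-J^{-1}(\lambda_j)S_{na}(\theta_a)+o_p(1).
\]
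\end{thm}

Let $\hat\theta(\Lambda)$, $\theta(\Lambda)$, $\theta(\Lambda,h)$ and $C(\Lambda)$ be the vectors obtained by stacking over the grid, and let $J(\Lambda)=\diag(J(\lambda_1),\dots,J(\lambda_M))$. Define
\[
 \Omega_{aa'}=\nu E\big[\dot m_a\dot m_{a'}^T\,f(m_a)\,\one\{m_a=m_{a'}\}\big],
\]
and let $\Pi(\Lambda)$ be the matrix with $(j,k)$ block $B^{-2}\sum_{b,b'}\Omega_{(j,b)(k,b')}$. We can now state the main result.

\begin{thm}\label{t3}
Under {\rm(A1)--(A5)},
\[
 \sqrt{nh^3}\,\big(\hat\theta(\Lambda)-\theta(\Lambda,h)\big)\Longrightarrow
 N\big(0,\,J^{-1}(\Lambda)\Pi(\Lambda)J^{-1}(\Lambda)\big),
\]
where $\theta(\Lambda,h)=\theta(\Lambda)-J^{-1}(\Lambda)C(\Lambda)h^2+o(h^2)$. If, for each $\lambda_j>0$, the level sets of $x\mapsto m(x,\theta(\lambda_j))$ have Lebesgue measure zero, then
\begin{equation}\label{diag}
 \Pi(\Lambda)=\diag\left(\frac{E\big[\dot m_{(j,1)}^{\otimes2}f(m_{(j,1)})\big]}{4B_j\sqrt\pi}\right)_{j=1}^M,
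 \qquad B_j=\begin{cases}B,&\lambda_j>0,\\ 1,&\lambda_j=0.\end{cases}
\end{equation}
\end{thm}

The conditional density of the residual $Y-m_a$ at zero given $W_a$, which SZYS denote by $f_\lambda(0|W(\lambda))$, is $E[f(m_a)|W_a]$. Hence the blocks of \eqref{diag} with $\lambda_j>0$ are the limits of theirs as $h\to0$. The level set condition holds, for instance, when $m(\cdot,\theta(\lambda_j))$ is real analytic and not constant.

We turn to extrapolation. As in SZYS, assume that $G$ is twice continuously differentiable in $\Gamma\in\R^d$ and is exact, in the sense that $G(\Lambda,\Gamma_0)=\theta(\Lambda)$ and $G(-1,\Gamma_0)=\theta_0$. Assume also that $H=\dot G^T(\Lambda,\Gamma_0)\dot G(\Lambda,\Gamma_0)$ is nonsingular. The normal equations for fitting a vector $y$ are
\[
 \dot G^T(\Lambda,\Gamma)\{y-G(\Lambda,\Gamma)\}=0 .
\]
At $(y,\Gamma)=(\theta(\Lambda),\Gamma_0)$ the left side vanishes and has $\Gamma$-derivative $-H$. By the implicit function theorem there is a locally unique $C^1$ solution $\Gamma=\gamma(y)$. Thus $\gamma(\hat\theta(\Lambda))$ is a consistent root, and every consistent root equals it with probability tending to one. The map $\Psi(y)=G(-1,\gamma(y))$ is $C^1$, and at $\theta(\Lambda)$ it has value $\theta_0$ and derivative
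\[
 A=\dot G(-1,\Gamma_0)H^{-1}\dot G^T(\Lambda,\Gamma_0).
\]
Consequently
\begin{align*}
 \Psi(\hat\theta(\Lambda))-\Psi(\theta(\Lambda,h))&=(A+o_p(1))\big(\hat\theta(\Lambda)-\theta(\Lambda,h)\big),\\
 \Psi(\theta(\Lambda,h))&=\theta_0-AJ^{-1}(\Lambda)C(\Lambda)h^2+o(h^2),
\end{align*}
and Theorem \ref{t3} yields the following.

\begin{thm}\label{t4}
Assume {\rm(A1)--(A5)} and the above conditions on $G$. For any consistent root $\hat\Gamma$ of the normal equations,
\[
 \sqrt{nh^3}\,\big(\hat\theta_{\rm SIMEX}-\theta_0+AJ^{-1}(\Lambda)C(\Lambda)h^2+o(h^2)\big)
 \Longrightarrow N\big(0,\,AJ^{-1}(\Lambda)\Pi(\Lambda)J^{-1}(\Lambda)A^T\big).
\]
The term $o(h^2)$ is nonrandom, and it can be dropped if $nh^7=O(1)$.
\end{thm}

\section{Examples}

The examples below explain the changes to the original statement and are not used in the proofs. In all of them $p=q=1$.

\medskip\noindent{\bf The bias.} SZYS give the coefficient $D^{-1}C$ with $D=E[f''(m_a)\dot m_a^{\otimes2}]$. By \eqref{der} below, $J=D+E[f'(m_a)\ddot m(W_a,\theta_a)]$, so their formula has the opposite sign and omits a term for nonlinear models. Take $m(x,\theta)=\theta$ and $g(t|x)=\exp(-t-e^{-t})$. Then $J=D=-e^{-1}$ and $C=e^{-1}/2$. The leading bias is $h^2/2$, while the printed formula gives $-h^2/2$.

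\medskip\noindent{\bf The level $\lambda=0$.} At this level all $B$ simulated samples are the observed sample, so $\hat\theta(0)$ is the naive estimator. Its limiting variance cannot depend on $B$.

\medskip\noindent{\bf Dependence between levels.} Take $m(x,\theta)=\theta x$ and $\theta_0=0$, with $X$ and $\vep$ independent standard normal. The conditions of SZYS and (A1)--(A5) hold, with $\theta(\lambda)=0$. Every $m_a$ is zero, so $\Omega_{aa'}=\nu\phi(0)E[W_aW_{a'}]>0$ for all $a,a'$. The estimators at different levels are therefore not asymptotically independent.

\medskip\noindent{\bf Integrability.} Keep $m(x,\theta)=\theta x$ and $\theta_0=0$, but let $X$ be standard Cauchy and $\vep|X\sim N(0,1+X^2)$. Each $\bar Q_h$ has its unique maximum at $0$, where the score is integrable with mean zero. Moreover (A2) holds, $f'(m_a)=0$, and $J=-\phi(0)E[W_a^2(1+X^2)^{-3/2}]$ is finite and negative. Thus the conditions of SZYS are satisfied. However,
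\[
 E[\dot m_a^2f(m_a)]=\phi(0)E[W_a^2(1+X^2)^{-1/2}]=\infty,
\]
so some moment condition must be added for their statement to have a meaning.

\section{Appendix}

We assume $h\le1$ and put $r=(nh^3)^{-1/2}$. By (A4), $r=o(h)$ and $h\sqrt n\to\infty$. When a single sample $a=(j,b)$ is under discussion, we suppress $a$, $j$ and $\lambda_j$, and write $\theta_*=\theta(\lambda_j)$ and $\theta_h=\theta(\lambda_j,h)$.

\begin{proof}[The proof of Theorem \ref{t1}]
With $m,\dot m,\ddot m$ evaluated at $(W_a,\theta)$, conditions (A2) and (A5) allow us to differentiate \eqref{pop} under the expectation:
\begin{equation}\label{der}
 \dot{\bar Q}_h(\theta)=E[f'(m+hZ)\dot m],\qquad
 \ddot{\bar Q}_h(\theta)=E[f''(m+hZ)\dot m^{\otimes2}+f'(m+hZ)\ddot m].
\end{equation}
Both are jointly continuous in $(h,\theta)$, including at $h=0$, by dominated convergence. We have $|\bar Q_h-\bar Q_0|\le\kappa h$, and the continuous function $\bar Q_0$ has a unique maximizer on the compact set $\Theta$. Hence $\theta_h\to\theta_*$. For small $h$ the point $\theta_h$ is therefore interior, and
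\[
 0=\dot{\bar Q}_h(\theta_h)=\dot{\bar Q}_h(\theta_*)+(J+o(1))(\theta_h-\theta_*).
\]
Expand $f'(m_a+hZ)$ to second order in $hZ$. Since $\dot{\bar Q}_0(\theta_*)=0$ and $EZ=0$, only the remainder contributes, and dominated convergence gives
\[
 \dot{\bar Q}_h(\theta_*)=h^2E\Big[Z^2\dot m_a\int_0^1(1-u)f'''(m_a+uhZ)\,du\Big]=Ch^2+o(h^2).
\]
The last two displays prove the theorem.
\end{proof}

Two lemmas prepare for the remaining proofs. The first contains the covariance calculation.

\begin{lem}\label{score}
{\rm(i)} For every integer $k\ge1$, $E\|S_{na}(\theta)\|^k$ is bounded uniformly in $n$ and $\theta\in\Theta_j$.

\noindent{\rm(ii)} If $\vartheta_n=\theta_a+o(h)$ and $\vartheta_n'=\theta_{a'}+o(h)$ are nonrandom, then
\[
 E\big[S_{na}(\vartheta_n)S_{na'}^T(\vartheta_n')\big]\to\Omega_{aa'} .
\]
The case $a=a'$ is included.
\end{lem}

\begin{proof}
For parameter values $\vartheta,\vartheta'$, put $\mu=m(W_a,\vartheta)$ and $\mu'=m(W_{a'},\vartheta')$. Integrating out $Y$ with the substitution $y=\mu+hu$ gives
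\begin{multline}\label{cov}
 nE[\xi_a(\vartheta)\xi_{a'}^T(\vartheta')]\\
 =E\Big[I_aI_{a'}\,\dot m(W_a,\vartheta)\dot m^T(W_{a'},\vartheta')
 \int\phi'(u)\,\phi'\Big(u+\frac{\mu-\mu'}h\Big)f(\mu+hu)\,du\Big].
\end{multline}
The inner integral is at most $\kappa\nu$ in absolute value, by the Cauchy--Schwarz inequality. The same substitution gives $\sqrt n\,\|E\xi_a(\vartheta)\|\le\kappa\sqrt h\,EL_a\int|\phi'|\to0$, so centering does not affect the limit of \eqref{cov}.

(i) The truncation and the bound $|\phi'|\le1/2$ imply
\begin{equation}\label{small}
 \|\xi_a(\theta)-E\xi_a(\theta)\|\le\sqrt h\le1 .
\end{equation}
Thus each coordinate $s$ of $S_{na}(\theta)$ is a sum of independent centered variables bounded by $1$, and by \eqref{cov} its variance is at most $\kappa\nu EL_a^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $Ee^{\pm s}\le\exp(\kappa\nu EL_a^2)$. This bounds all moments.

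(ii) Along the given sequences, $\mu=m_a+o(h)$ and $\mu'=m_{a'}+o(h)$ at every sample point. So $|\mu-\mu'|/h$ tends to $0$ if $m_a=m_{a'}$, and to $\infty$ otherwise. By dominated convergence, the inner integral in \eqref{cov} tends to $\nu f(m_a)\one\{m_a=m_{a'}\}$. Also $I_aI_{a'}\to1$, and the expression under the expectation is dominated by the integrable variable $\kappa\nu L_aL_{a'}$. The claim follows.
\end{proof}

The second lemma is deterministic.

\begin{lem}\label{morrey}
Let $T\subset\R^q$ be a compact convex set containing the unit ball, and let $F:T\to\R$ be continuously differentiable with $F(0)=0$. There is a constant $c$, depending only on $q$, such that for all $t\in T$,
\[
 |F(t)|\le c\,(1+\|t\|)^2\,\cN(F),\qquad\text{where}\quad
 \cN(F)^{2q}=\int_T\frac{\|\dot F(s)\|^{2q}}{(1+\|s\|)^{2q}}\,ds .
\]
\end{lem}

\begin{proof}
Let $\omega$ be uniform on the unit ball, and let $v$ be the volume of that ball. For $0<u\le1$, the point $s_u=(1-u)t+u\omega$ is uniform on a subset of $T$ of volume $vu^q$, and $1+\|s_u\|\le2(1+\|t\|)$. Jensen's inequality gives
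\[
 E\|\dot F(s_u)\|\le2(1+\|t\|)\,(vu^q)^{-1/(2q)}\,\cN(F).
\]
Integrate along the segment from $t$ to $\omega$, whose length is at most $1+\|t\|$. Since $\int_0^1u^{-1/2}du=2$,
\[
 |F(t)-EF(\omega)|\le4v^{-1/(2q)}(1+\|t\|)^2\,\cN(F).
\]
Adding this bound at $t$ and at $0$ proves the lemma.
\end{proof}

\begin{proof}[The proof of Theorem \ref{t2}]
Put $S=S_n(\theta_*)$, which is $O_p(1)$ by Lemma \ref{score}(i). We first show that
\begin{equation}\label{exp}
 Q_n(\theta_h+\delta)-Q_n(\theta_h)
 =\bar Q_h(\theta_h+\delta)-\bar Q_h(\theta_h)+r\delta^TS+o_p(1)\,(r^2+\|\delta\|^2),
\end{equation}
where the $o_p(1)$ is uniform over all $\delta$ with $\theta_h+\delta\in\Theta$.

Let $\tilde Q_n$ be $Q_n$ with its $i$th summand multiplied by $I_i$. By (A5),
\[
 E\sup_\Theta|Q_n-\tilde Q_n|\le h^{-1}P(L>h\sqrt n)\le r^2E\big[L^2\one\{L>h\sqrt n\}\big]=o(r^2).
\]
Hence $Q_n=\bar Q_h+\Delta_n+o_p(r^2)$ uniformly on $\Theta$, where $\Delta_n=\tilde Q_n-E\tilde Q_n$ has gradient $rS_n(\theta)$. On the set $T_n=\{t:\theta_h+rt\in\Theta\}$, which eventually contains any given ball, define
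\[
 R_n(t)=r^{-2}\{\Delta_n(\theta_h+rt)-\Delta_n(\theta_h)\}-t^TS .
\]
Then $R_n(0)=0$ and $\dot R_n(t)=S_n(\theta_h+rt)-S_n(\theta_*)$.

For fixed $t$, Theorem \ref{t1} and $r=o(h)$ give $\theta_h+rt=\theta_*+o(h)$. By Lemma \ref{score}(ii),
\[
 E\big[\dot R_n(t)^{\otimes2}\big]\to\Omega_{aa}-\Omega_{aa}-\Omega_{aa}+\Omega_{aa}=0 .
\]
By Lemma \ref{score}(i), every moment of $\dot R_n(t)$ is bounded uniformly in $n$ and $t\in T_n$. Therefore $E\|\dot R_n(t)\|^{2q}$ is uniformly bounded, and it tends to zero for each $t$ by uniform integrability. Since $(1+\|t\|)^{-2q}$ is integrable on $\R^q$, dominated convergence yields $E\,\cN(R_n)^{2q}\to0$. Lemma \ref{morrey} with $t=\delta/r$ now gives \eqref{exp}.

Take $\hat\delta=\hat\theta-\theta_h$ in \eqref{exp}. The left side is nonnegative and $\Theta$ is bounded, so $\bar Q_h(\hat\theta)\ge\bar Q_h(\theta_h)-o_p(1)$. It follows that $\bar Q_0(\hat\theta)\ge\bar Q_0(\theta_*)-o_p(1)$, and hence $\hat\delta=o_p(1)$ by (A3).

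For any $\delta=o_p(1)$, the continuity of \eqref{der} and $\dot{\bar Q}_h(\theta_h)=0$ turn \eqref{exp} into
\[
 Q_n(\theta_h+\delta)-Q_n(\theta_h)=\tfrac12\delta^TJ\delta+r\delta^TS+o_p(1)\,(r^2+\|\delta\|^2).
\]
The quadratic part is maximized at $\tilde\delta=-rJ^{-1}S=O_p(r)$, and $\theta_h+\tilde\delta\in\Theta$ with probability tending to one. On that event, subtracting the expansions at $\hat\delta$ and $\tilde\delta$ gives
\[
 0\le Q_n(\hat\theta)-Q_n(\theta_h+\tilde\delta)
 =\tfrac12(\hat\delta-\tilde\delta)^TJ(\hat\delta-\tilde\delta)
 +o_p(1)\,\big(r^2+\|\hat\delta-\tilde\delta\|^2\big).
\]
As $J$ is negative definite, $\hat\delta-\tilde\delta=o_p(r)$, which is the assertion.
\end{proof}

\begin{proof}[The proof of Theorem \ref{t3}]
Stack the $MB$ vectors $S_{na}(\theta_a)$. The result is a sum of $n$ independent centered vectors, each of norm at most $\sqrt{MBh}\to0$ by \eqref{small}. Its covariance matrix tends to $(\Omega_{aa'})$ by Lemma \ref{score}(ii). The Lindeberg central limit theorem shows that it converges in law to $N(0,(\Omega_{aa'}))$. Applying Theorem \ref{t2} and averaging over $b$ gives the stated limit, and Theorem \ref{t1} gives the expansion of the center.

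It remains to prove \eqref{diag}. Let $a=(j,b)$ and $a'=(k,b')$ be distinct, with $\lambda_j>0$. Given $X$, the pair $(W_a,W_{a'})$ is normal with covariance
\[
 \begin{pmatrix}1+\lambda_j&\rho\\ \rho&1+\lambda_k\end{pmatrix}\otimes\Sigma_u .
\]
Here $\rho=1$ if $V_a$ and $V_{a'}$ are independent, and $\rho=1+\sqrt{\lambda_j\lambda_k}$ if they are the same draw, in which case $\lambda_j\ne\lambda_k$. In both cases the matrix is nonsingular, so the pair has a Lebesgue density. The level set condition and Fubini's theorem give $P(m_a=m_{a'})=0$, whence $\Omega_{aa'}=\Omega_{a'a}=0$.

Thus the off-diagonal blocks of $\Pi(\Lambda)$ vanish, and a diagonal block with $\lambda_j>0$ keeps only its $B$ terms with $b=b'$. If $\lambda_j=0$, all $B^2$ terms of the block are equal. This is \eqref{diag}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Carroll et al.(1996)]{carroll96}
Carroll, R.J., K\"uchenhoff, H., Lombard, F., Stefanski, L.A., 1996. Asymptotics for the SIMEX estimator in nonlinear measurement error models. J. Amer. Statist. Assoc. 91, 242--250.

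\bibitem[Carroll et al.(1999)]{carroll99}
Carroll, R.J., Maca, J.D., Ruppert, D., 1999. Nonparametric regression in the presence of measurement error. Biometrika 86, 541--554.

\bibitem[Cook and Stefanski(1994)]{cook}
Cook, J.R., Stefanski, L.A., 1994. Simulation-extrapolation estimation in parametric measurement error models. J. Amer. Statist. Assoc. 89, 1314--1328.

\bibitem[Eddy(1980)]{eddy}
Eddy, W.F., 1980. Optimum kernel estimators of the mode. Ann. Statist. 8, 870--882.

\bibitem[Evans(2010)]{evans}
Evans, L.C., 2010. Partial Differential Equations, 2nd ed. American Mathematical Society.

\bibitem[Ibragimov and Has'minskii(1981)]{ibragimov}
Ibragimov, I.A., Has'minskii, R.Z., 1981. Statistical Estimation: Asymptotic Theory. Springer.

\bibitem[Kemp and Santos Silva(2012)]{kemp}
Kemp, G.C.R., Santos Silva, J.M.C., 2012. Regression towards the mode. J. Econometrics 170, 92--101.

\bibitem[Lee(1989)]{lee}
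Lee, M.-J., 1989. Mode regression. J. Econometrics 42, 337--349.

\bibitem[Li and Huang(2019)]{li}
Li, X., Huang, X., 2019. Linear mode regression with covariate measurement error. Canad. J. Statist. 47, 262--280.

\bibitem[Parzen(1962)]{parzen}
Parzen, E., 1962. On estimation of a probability density function and mode. Ann. Math. Statist. 33, 1065--1076.

\bibitem[Pollard(1985)]{pollard}
Pollard, D., 1985. New ways to prove central limit theorems. Econometric Theory 1, 295--313.

\bibitem[Romano(1988)]{romano}
Romano, J.P., 1988. On weak convergence and optimality of kernel density estimates of the mode. Ann. Statist. 16, 629--647.

\bibitem[Shi et al.(2019)]{shi}
Shi, J., Zhang, Y., Yu, P., Song, W., 2019. SIMEX estimation in parametric modal regression with measurement error. arXiv:1909.12331.

\bibitem[van der Vaart(1998)]{vaart}
van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press.

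\bibitem[Yamasaki and Tanaka(2020)]{yamasaki}
Yamasaki, R., Tanaka, T., 2020. Kernel selection for modal linear regression: optimal kernel and IRLS algorithm. arXiv:2001.11168.

\bibitem[Yang et al.(2016)]{yang}
Yang, Y., Tong, T., Li, G., 2016. SIMEX estimation for single-index model with covariate measurement error. arXiv:1611.06653.

\bibitem[Yao and Li(2014)]{yao}
Yao, W., Li, L., 2014. A new regression model: modal linear regression. Scand. J. Statist. 41, 656--671.

\bibitem[Yoshida(2011)]{yoshida}
Yoshida, N., 2011. Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. Ann. Inst. Statist. Math. 63, 431--479.

\bibitem[Zhou and Huang(2016)]{zhou}
Zhou, H., Huang, X., 2016. Nonparametric modal regression in the presence of measurement error. Electron. J. Statist. 10, 3579--3620.

\end{thebibliography}

\end{document}
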